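# Fixed Point Optimization Algorithms for Bandwidth Allocation with Singular Utilities: Blow-up, a Sharp Growth Condition, and Convergence without Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iiduka designed a fixed point optimization algorithm for proportionally fair bandwidth allocation and proved its convergence for objectives with Lipschitz continuous gradients. The logarithmic utility is not such an objective. We ask whether the algorithm solves the allocation problem nevertheless.

In general it does not. On a network with four sources and seven links, and with the published parameter values, the iterates are unbounded for a set of feasible initial points of positive measure. We then determine when unboundedness is the only obstruction. Suppose that the step sizes are nonincreasing, that the operational constraint is monotone and its subgradient projection is truncated at zero, and that the marginal utility $g$ satisfies $\liminf_{t\downarrow0}g(t/2)/g(t)>1$. Then all bounded trajectories on all networks converge to the optimum if and only if $g(t/2)/g(t)=t^{-o(1)}$ as $t\downarrow0$. An upper bound on the rates therefore repairs the algorithm for the logarithmic and power utilities.

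Finally, with the exact projection onto a compact convex set and a feasible start, no growth condition is needed. The averaged iteration then converges for every continuous, strictly monotone operator that blows up at the boundary of its open convex domain.

*Keywords:* utility-based bandwidth allocation, singular utility, fixed point optimization algorithm, relaxed gradient projection
*MSC:* 90C25, 47H05, 90C90

## 1. Introduction

### 1.1. Background

Consider $S$ sources that share $L$ links. Link $l$ has capacity $c_l>0$ and is used by a nonempty set $E_l$ of sources, and every source uses some link. The operator of the network imposes a further constraint $\mathcal P(x)\le p$ on the vector $x$ of transmission rates. The feasible set is
$$X:=\mathbb R^S_+\cap\bigcap_{l=1}^L C_l\cap\{x:\mathcal P(x)\le p\},\qquad C_l:=\Big\{x:\sum_{s\in E_l}x_s\le c_l\Big\}.$$
Bandwidth is allocated by maximizing $\mathcal U(x):=\sum_s w_su(x_s)$ over $X$, where $w_s>0$. The standard choices are $u=\log$, which gives proportional fairness [7], and more generally $u'(t)=t^{-q}$ with $q>0$ [8]. These marginal utilities are infinite at zero, so no source is starved at the optimum.

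### 1.2. The fixed point algorithm and the singularity of the utility

The algorithm of Iiduka [6] avoids the projection onto $X$. An iteration consists of a relaxed subgradient projection for the operational constraint, a gradient step, one pass of projections over the links, and an average with the previous iterate.

Theorem 3.1 of [6] assumes that the gradient is strongly monotone and Lipschitz continuous on $\mathbb R^S$. For $u=\log$, these properties are checked in [6] on boxes that stay away from zero, and the theorem is then applied to the allocation problem. However, the iterates need not remain in such a box. Averaging keeps the rates positive, but it allows them to decay geometrically, and the gradient steps can then be arbitrarily long.

### 1.3. Main problem and our objective

**Problem 1.1.** *Assume that*

(A1) *$g:=u'$ is continuous, positive, and strictly decreasing on $(0,\infty)$, and $\liminf_{t\downarrow0}g(t/2)/g(t)>1$;*

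(A2) *$\mathcal P\colon\mathbb R^S\to\mathbb R$ is convex and nondecreasing in each variable, and $\mathcal P(0)<p$.*

*Find the maximizer $x^\star$ of $\mathcal U$ over $X\cap(0,\infty)^S$.*

Taking $\Omega:=(0,\infty)^S$ and $F:=-\nabla\mathcal U$ shows that this is a case of the following problem.

**Problem 1.2.** *Assume that*

(B1) *$\Omega\subset\mathbb R^S$ is open and convex, and $X\subset\overline\Omega$ is compact and convex with $X\cap\Omega\neq\emptyset$;*

(B2) *$F\colon\Omega\to\mathbb R^S$ is continuous and strictly monotone, and $\|F(x)\|\to\infty$ as $x$ tends to any boundary point of $\Omega$.*

*Find $x^\star\in X\cap\Omega$ such that $\langle F(x^\star),z-x^\star\rangle\ge0$ for all $z\in X$.*

Our objective is to decide whether, and for which singularities, the averaging step can take the place of Lipschitz continuity.

### 1.4. Related work and the contributions of this paper

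Like [6], the hybrid steepest descent method [14, 15] assumes Lipschitz continuity. The usual ways of removing this assumption change the step. One can normalize it [1], replace the Euclidean distance by a Bregman distance adapted to the singularity [2], or use a line search. Salzo [12] analyzes the relaxed forward–backward method with line searches, including an extra search that keeps the iterates in the domain. Sato [13] analyzes projected gradient steps, subject to an acceptance test, for convex functions that blow up at the boundary of an open domain.

The closest result we know for predetermined Euclidean steps is that of Nan, Gao, and Kroer [9]. They show that tâtonnement in linear Fisher markets stays away from its logarithmic singularity if the initial prices exceed an explicit threshold and the step is small relative to that threshold. Their proof rules out long steps. In our setting long steps do occur, and the question is whether they stop.

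This paper makes three contributions.

- The algorithm of [6] can blow up for $u=\log$, however small the step size constant is (Theorem 3.1). This does not contradict the theorem of [6], but it shows that the theorem does not carry over to the intended application.
- For Problem 1.1 and nonincreasing step sizes, we characterize the utilities for which all bounded trajectories converge (Theorem 3.2).
- With exact projections and a feasible start, averaging alone solves Problem 1.2 (Theorem 3.3). To our knowledge, this is the first convergence theorem for Euclidean gradient projection that allows arbitrary blow-up at the boundary and uses predetermined, unnormalized steps.

Section 2 collects preliminaries. Section 3 states and proves the three theorems. Section 4 applies them to bandwidth allocation and examines their hypotheses, and Section 5 concludes.

## 2. Mathematical Preliminaries

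We write $P_Y$ for the metric projection onto $Y$ and $t_+:=\max\{t,0\}$. Inequalities, minima, and positive parts of vectors are taken coordinatewise. The letter $\kappa$ denotes a positive constant that may change from line to line and does not depend on the iteration number.

### 2.1. Projections for the network constraints

Consider Problem 1.1. Put $Q_{\rm sp}(x):=x$ if $\mathcal P(x)\le p$. Otherwise, choose $\xi\in\partial\mathcal P(x)$ and put $Q_{\rm sp}(x):=x-(\mathcal P(x)-p)\xi/\|\xi\|^2$. This is the projection of $x$ onto a half-space containing $X$, and $\xi\ge0$ by (A2). For $\gamma\in(0,1)$ and $R\in[\max_lc_l,\infty]$, define
$$Q:=P_{\mathbb R^S_+}Q_{\rm sp},\qquad Q_\gamma:=\gamma I+(1-\gamma)Q,\qquad T_R:=P_{[0,R]^S}P_{C_L}\cdots P_{C_1}.$$
The links are thus numbered in the order in which they are processed. The mapping $T_R$ is nonexpansive, fixes every point of $X$, and satisfies $0\le T_R(y)\le y$ for $y\ge0$.

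Let $x\ge0$, $v:=Q_\gamma(x)$, and $z\in X$. Since $0\le Q(x)\le x$ and $\|Q(x)-z\|\le\|x-z\|$, we have
$$\gamma x\le v\le x,\qquad \|v-z\|^2\le\|x-z\|^2-\gamma\|x-v\|^2.\tag{1}$$
Put $V(x):=\operatorname{dist}(x,X)$. If $x'\ge0$ and $z\in X$, then $\min\{x',z\}\in X$. Hence
$$V(x')\le\|(x'-z)_+\|,\qquad V(x')\le V(x)+\|(x'-x)_+\|.\tag{2}$$

**Lemma 2.1.** *For each $D>0$ there is $\kappa$ such that, for all $x\in[0,D]^S$ and $v:=Q_\gamma(x)$,*
$$V(x)\le\kappa\Big(\|x-v\|+\max_l\Big(\sum_{s\in E_l}v_s-c_l\Big)_+\Big).$$

*Proof.* Suppose that $h:=\mathcal P(x)-p>0$. Then $\langle\xi,x\rangle>p-\mathcal P(0)$, while $x$, $\xi$, and $h$ are bounded. So some $s$ has $x_s,\xi_s\ge1/\kappa$, and
$$x_s-v_s=(1-\gamma)\min\{x_s,h\xi_s/\|\xi\|^2\}\ge h/\kappa.$$
The largest constraint violation $h^*\ge0$ of $x$ is therefore bounded by a constant multiple of the bracket in the statement.

We finish with Robinson's scaling argument [10]. For $\theta:=h^*/\min\{c_1,\dots,c_L,p-\mathcal P(0)\}$, convexity gives $x/(1+\theta)\in X$. Thus $V(x)\le\theta\|x\|$. □

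### 2.2. Monotone variational inequalities with singular operators

We use the following conditions on the parameters.

(C1) $\alpha_n>0$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$.

(C2) There is $\beta\in(0,1/2]$ such that $\beta_n\in[\beta,1-\beta]$ for all $n$.

(C3) $(\alpha_n)$ is nonincreasing.

Conditions (C1) and (C2) are those of [6]. The next two lemmas use standard arguments; part (i) below comes from Rockafellar's proof of local boundedness [11].

**Lemma 2.2.** *Assume (B1) and (B2), and let $B$ be a bounded set.*

(i) *For each $z\in\Omega$ there are $r,M>0$ such that $\langle F(x),x-z\rangle\ge r\|F(x)\|-M$ on $B\cap\Omega$.*

(ii) *Problem 1.2 has a unique solution $x^\star$.*

(iii) *For each $\varepsilon>0$ there is $\eta>0$ with the following property. If $v\in B\cap\Omega$, $\operatorname{dist}(v,X)\le\eta$, $\|v-x^\star\|\ge\varepsilon$, $\alpha>0$, and $\alpha\|F(v)\|\le\eta$, then*
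$$\|v-\alpha F(v)-x^\star\|^2\le\|v-x^\star\|^2-\eta\alpha.$$

*Proof.* (i) Let the closed ball of radius $r$ about $z$ lie in $\Omega$. If $F(x)\ne0$, put $z':=z+rF(x)/\|F(x)\|$. Monotonicity gives $\langle F(x),x-z'\rangle\ge\langle F(z'),x-z'\rangle\ge-M$.

(ii) Fix $z_0\in X\cap\Omega$. For $t\in(0,1)$, the set $(1-t)z_0+tX$ is a compact convex subset of $\Omega$. A variational inequality with a continuous operator on such a set has a solution $z_t$ [5, Corollary 2.2.5]. Since $\langle F(z_t),z_t-z_0\rangle\le0$, part (i) bounds $F(z_t)$. By (B2), every cluster point of $z_t$ as $t\uparrow1$ lies in $\Omega$, and it solves Problem 1.2. Strict monotonicity gives uniqueness.

(iii) If the claim fails, there are $v_i\to\bar v\in X\setminus\{x^\star\}$ with $2\langle F(v_i),v_i-x^\star\rangle<(1+\|F(v_i)\|)/i$. By (i), $(F(v_i))$ is bounded. Hence $\bar v\in\Omega$ and $\langle F(\bar v),\bar v-x^\star\rangle\le0$. This contradicts $\langle F(\bar v),\bar v-x^\star\rangle>\langle F(x^\star),\bar v-x^\star\rangle\ge0$. □

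**Lemma 2.3.** *Assume (B1), (B2), (C1), and (C2), and let $T$ be nonexpansive with $X\subset\operatorname{Fix}(T)$. Let $(x_n)$ be a bounded sequence with*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)T(v_n-\alpha_nF(v_n)),$$
*where $v_n\in\Omega$ and $\|v_n-z\|\le\|x_n-z\|$ for all $z\in X$. If $\operatorname{dist}(x_n,X)\to0$ and $\alpha_nF(v_n)\to0$, then $x_n\to x^\star$.*

*Proof.* We have $\|v_n-x_n\|\le2\operatorname{dist}(x_n,X)\to0$. Fix $\varepsilon>0$ and let $n$ be large. If $\|x_n-x^\star\|\ge2\varepsilon$, Lemma 2.2(iii) gives $\|x_{n+1}-x^\star\|^2\le\|x_n-x^\star\|^2-\beta\eta\alpha_n$. Otherwise, $\|x_{n+1}-x^\star\|\le3\varepsilon$. Since $\sum_n\alpha_n=\infty$, it follows that $\limsup_n\|x_n-x^\star\|\le3\varepsilon$. □

## 3. Fixed Point Optimization Algorithm with a Singular Utility

**Algorithm 3.1.**
*Step 0. Take $\gamma$, $R$, $(\alpha_n)$, $(\beta_n)$, and $x_0\in(0,\infty)^S$. Set $n:=0$.*
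*Step 1. Compute*
$$v_n:=Q_\gamma(x_n),\qquad k_n:=\alpha_n\nabla\mathcal U(v_n),\qquad y_n:=v_n+k_n,$$
$$x_{n+1}:=\beta_nx_n+(1-\beta_n)T_R(y_n).$$
*Increase $n$ by one and repeat Step 1.*

By (1) and (C2), all $x_n$ and $v_n$ are positive. For $R=\infty$ this is the algorithm of [6], except that $Q_{\rm sp}$ is truncated at zero so that $\nabla\mathcal U(v_n)$ is defined. The truncation has no effect in the experiment of [6]. It also has no effect when there is no operational constraint, a case we write as $Q=I$.

**Theorem 3.1.** *Consider four sources and seven links of capacity $1$, processed in the order*
$$\{1,2\},\ \{1,3\},\ \{2,4\},\ \{1\},\ \{2\},\ \{1,4\},\ \{2,3\}.$$
*Let $\mathcal U(x)=\sum_s\log x_s$, $Q=I$, $R=\infty$, $\beta_n=1/2$, and $\alpha_n=\mu/(n+1)^\nu$, where $0<\mu\le1/100$ and $0<\nu\le1$. Then, for all $x_0$ in a subset of $X$ of positive Lebesgue measure, Algorithm 3.1 satisfies*
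$$\limsup_{n\to\infty}\|x_n\|^{1/n}\ge e^{1/4}.$$

The values $\mu=1/100$ and $\nu=\beta_n=1/2$ are those used in [6].

**Theorem 3.2.** *Let $u$ satisfy (A1), and consider the condition*
$$\log\frac{g(t/2)}{g(t)}=o\Big(\log\frac1t\Big)\qquad(t\downarrow0).\tag{G}$$

(i) *Suppose that (G) holds. Then, for every instance of Problem 1.1 with this $u$, all $\gamma$ and $R$, and all parameters satisfying (C1)–(C3), every bounded sequence generated by Algorithm 3.1 converges to $x^\star$. If $R<\infty$, every generated sequence is bounded.*

(ii) *Suppose that (G) fails. Take two sources of weight $1$ on one link of capacity $1$, with $Q=I$ and any $R\in[20,\infty]$. Then there are $x_0$ and parameters satisfying (C1)–(C3) for which $(x_n)$ is bounded and does not converge.*

For example, let $g(t)=\exp((\log(1/t))^q)$ near zero, where $q\ge1$. Then (G) holds exactly when $q<2$.

**Theorem 3.3.** *Assume (B1), (B2), (C1), and (C2). For every $x_0\in X\cap\Omega$, the sequence*
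$$x_{n+1}:=\beta_nx_n+(1-\beta_n)P_X(x_n-\alpha_nF(x_n))\tag{3}$$
*remains in $X\cap\Omega$ and converges to the solution of Problem 1.2.*

### 3.1. Proof of Theorem 3.1

The mechanism is as follows. A source with a very small rate takes a very long gradient step. The projections cancel this step, and in doing so they push two other rates toward zero. When the first source is finally released, one of the other two jumps to a very large rate, and the roles are exchanged.

The mapping $T:=T_\infty$ commutes with the swap $1\leftrightarrow2$, $3\leftrightarrow4$, because projections for disjoint links commute.

**Lemma 3.1.** *If $y>0$ and $y_2\ge y_1+2\max\{y_3,y_4\}+1$, then $T(y)=(0,(1-y_3/2)_+,y_3/2,0)$.*

*Proof.* Put $h:=(y_2-y_1+1)/2\ge\max\{y_3,y_4\}+1$. Link $\{1,2\}$ produces $(1-h,h,y_3,y_4)$, and link $\{1,3\}$ does nothing. Link $\{2,4\}$ makes the second coordinate $(h-y_4+1)/2\ge1$ and the fourth $(y_4-h+1)/2\le0$. Link $\{1\}$ does nothing, link $\{2\}$ sets the second coordinate to $1$, and link $\{1,4\}$ does nothing. Link $\{2,3\}$ replaces $(1,y_3)$ by $(1-y_3/2,y_3/2)$. Taking positive parts completes the proof. □

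Write $x_n=(a_n,b_n,A_n,B_n)$ and $Y_n:=A_n+\alpha_n/A_n$. Let $\bar K$ be a large constant depending on $\mu$. We call time $m$ *ready with index $K$* if
$$8b_m\le\min\{a_m,A_m\},\qquad 8a_m\le B_m\le2,\qquad K=\frac{\alpha_m}{A_m}\ge\bar K,\qquad m\le4\log K.$$

**Lemma 3.2.** *Let $m$ be ready with index $K$. There is a first time $f>m$ with $Y_f<2$, and $f+1\le8\log K$. For $m\le n\le f$,*
$$a_{n+1}=\frac{a_n}2,\quad B_{n+1}=\frac{B_n}2,\quad A_{n+1}=\frac{3A_n+\alpha_n/A_n}4,\quad b_{n+1}=\frac{b_n}2+\frac{(2-Y_n)_+}4.\tag{4}$$
*Moreover, $A_{m+1}\ge K/4$, and $A_n\ge1$ for $m<n\le f$. If $Y_f\le2-1/K$, then after the swap, time $f+1$ is ready with index at least $K^2$.*

*Proof.* We argue by induction on $n$. As long as (4) holds, $A_{m+1}\in[K/4,K/2]$, and $A_n\ge1$ implies $0.75A_n\le A_{n+1}\le0.76A_n$. If $A_n\ge1$ and $Y_n\ge2$, then $A_n\ge1.99$. Hence $1.49\le A_n\le K/2$ for $m<n\le f$, and $Y_n\le K+1$ for $m\le n\le f$.

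Up to time $f$, the rates $a_n$, $b_n$, and $B_n$ are halved at each step. Since $(2^n\alpha_n)$ is nondecreasing, $h_n:=\alpha_n/b_n\ge\alpha_m/b_m\ge8K$. Therefore
$$y_{n,2}\ge h_n,\qquad y_{n,1}\le1+h_n/8,\qquad\max\{y_{n,3},y_{n,4}\}\le2+h_n/8.$$
Lemma 3.1 applies at time $n$ and gives (4). The geometric decay of $A_n$ shows that $f$ is finite.

Put $m':=f+1$ and $N:=m'-m$. Then $1.1\le A_{m'}\le2$ and
$$0.75^{N-1}K/4\le A_{m'}\le0.76^{N-1}K/2.$$
It follows that $N\le4\log K$ and $(4/3)^N\ge K/6$. Thus $m'\le8\log K$ and $2^N\ge(K/6)^{2.4}$. For large $\bar K$,
$$K':=\frac{\alpha_{m'}}{B_{m'}}\ge\frac{\mu\,2^{N-1}}{8\log K+1}\ge K^2,$$
and so $m'\le4\log K'$.

Since $Y_f\ge1.49$, we have $b_{m'}\le0.13$, and hence $8b_{m'}\le A_{m'}\le2$. The inequality $8a_{m'}\le B_{m'}$ is inherited from time $m$. Finally, if $Y_f\le2-1/K$, then $8a_{m'}\le2^{1-N}\le1/(4K)\le b_{m'}$. These are the swapped readiness conditions. □

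We call the times $m,\dots,f$ a *phase*. The phase *fails* if $Y_f>2-1/K$.

*Proof of Theorem 3.1.* Take
$$a_0\in[\tfrac1{64},\tfrac1{32}],\qquad b_0\in\big(0,\tfrac{\mu}{16\bar K}\big],\qquad A_0\in\big[\tfrac{\mu}{2\bar K},\tfrac{\mu}{\bar K}\big],\qquad B_0\in[\tfrac14,\tfrac12].$$
Then $x_0\in X$, and time $0$ is ready. Until a phase fails, Lemma 3.2 produces phases $j=0,1,\dots$ that start at times $m_j$ and have indices $K_j\ge\bar K^{2^j}$. If none fails, then $\|x_{m_j+1}\|\ge K_j/4\ge e^{m_j/4}/4$ for all $j$, which is the assertion. It remains to estimate the measure of the initial points for which some phase fails.

Fix $a_0$ and $b_0$. The pair $(\log A_0,\log B_0)$ ranges over a square of side $\log2$. Fix $j$ and times $m_1<\dots<m_{j+1}=M$. Let $Z$ be the set of points of the square that produce these times and first fail in phase $j$. We treat even $j$; for odd $j$, exchange $A$ and $B$.

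On $Z$, the number $Y_{M-1}$ is obtained from $A_0$ by a fixed composition of $M$ maps. Each map has one of the forms $t/2$, $(3t+\alpha_n/t)/4$, or $t+\alpha_n/t$. A map of the second form is applied in $(0,\alpha_n/\bar K]$ or in $[1,\infty)$, and the interval is the same for all points of $Z$. The map of the third form is applied in $[1,\infty)$. On these intervals, every such map $\varphi$ satisfies
$$|d\log\varphi/d\log t|\ge0.98>e^{-1/40}.$$

On $Z$ we also have $K_j\ge K_*:=\max\{e^{M/8},\bar K^{2^j}\}$. Failure therefore confines $\log Y_{M-1}$ to an interval of length $1/K_*\le e^{-M/16}\bar K^{-2^{j-1}}$. By the mean value theorem, $\log A_0$ is confined to an interval that is at most $e^{M/40}$ times as long. So the area of $Z$ is at most $e^{-M/30}\bar K^{-2^{j-1}}$.

For given $j$ and $M$, there are at most $M^j/j!\le60^je^{M/60}$ choices of the times. The total area on which some phase fails is thus at most
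$$\sum_{j\ge0}60^{j+1}\bar K^{-2^{j-1}}.$$
For large $\bar K$ this is less than half the area of the square. Fubini's theorem completes the proof. □

### 3.2. Proof of Theorem 3.2

If $R<\infty$, no coordinate of $x_n$ exceeds $\max\{R,\|x_0\|\}$. Now let $(x_n)$ be any bounded sequence generated by Algorithm 3.1, with coordinates at most $D\ge1$. By rescaling $(\alpha_n)$, we may assume that $\max_sw_s=1$.

Define $\delta_n>0$ by
$$\alpha_ng(\delta_n^2)=\delta_n.$$
Since $g(\delta^2)/\delta$ decreases from $\infty$ to $0$, the sequence $(\delta_n)$ is well defined, nonincreasing, and tends to $0$. Put $V_n:=V(x_n)$, $q_n:=T_R(y_n)$, and $I_n:=\{s:v_{n,s}<\delta_n^2\}$. Then $k_{n,s}\le\delta_n$ for $s\notin I_n$.

We say that source $s$ *jumps* at time $n$ if $s\in I_n$ and $q_{n,s}>\delta_n$. A time at which no source jumps is *quiet*. Because $q_n\le y_n$,
$$x_{n+1,s}-x_{n,s}\le\min\{D,k_{n,s}\},\quad\text{and}\quad x_{n+1,s}-x_{n,s}\le\delta_n\ \text{ if $s$ does not jump.}\tag{5}$$

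**Lemma 3.3.** *There are $\rho\in(0,1)$ and $\kappa$ such that, at all sufficiently large quiet times $n$,*
$$\min\{1,\|k_n\|\}\le\kappa(V_n+\delta_n),\qquad V_{n+1}\le\rho V_n+\kappa\delta_n.$$

*Proof.* We drop the index $n$ and put $z:=P_X(x)$. The pass over the links produces
$$y^0:=y,\qquad y^l:=P_{C_l}(y^{l-1})=y^{l-1}-\lambda_l\mathbf 1_{E_l},\qquad\lambda_l\ge0.$$
Put $\Lambda_l:=\sum_{i>l}\lambda_i$. The time is quiet and $\delta<R$, so $y^L_s\le\delta$ for $s\in I$. Therefore
$$y^l_s\le\delta+\Lambda_l\qquad(s\in I,\ 0\le l\le L).\tag{6}$$
Define
$$\Delta:=\max_{s\notin I}\big[(y_s-z_s)_+-(q_s-z_s)_+\big],$$
with $\Delta:=0$ if $I$ contains every source. Then $0\le\Delta\le V+\delta$ by (1). Also, $(q_s-z_s)_+\le(y_s^L-z_s)_+$. Hence, for $s\notin I$, no single link lowers $(y^l_s-z_s)_+$ by more than $\Delta$.

Suppose that $\lambda_l>0$, so that $\sum_{s\in E_l}y^l_s=c_l\ge\sum_{s\in E_l}z_s$. If $E_l\subset I$, then (6) gives $c_l\le S(\delta+\Lambda_l)$. If $E_l\not\subset I$, then (6) shows that some $s\in E_l\setminus I$ has $y^l_s-z_s\ge-S(\delta+\Lambda_l)$. For this $s$, link $l$ lowers the positive part by at least $\lambda_l-S(\delta+\Lambda_l)$, and so $\lambda_l\le\Delta+S(\delta+\Lambda_l)$.

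In both cases, and trivially when $\lambda_l=0$,
$$\min\{1,\Lambda_{l-1}\}\le\kappa(\Delta+\delta+\min\{1,\Lambda_l\}).$$
Downward induction from $\Lambda_L=0$ gives
$$\min\{1,\Lambda_0\}\le\kappa(\Delta+\delta).\tag{7}$$
By (6), $k_s\le\delta+\Lambda_0$ for $s\in I$, while $k_s\le\delta$ for $s\notin I$. This proves the first assertion.

Next, $v\le y$ and $y^l\in C_l$ imply that $\sum_{s\in E_l}v_s-c_l\le S\min\{D,\Lambda_0\}$. Lemma 2.1 and (7) give
$$V\le\kappa(\|x-v\|+\Delta+\delta).$$
Using (2), the definition of $\Delta$, (1), and then this bound, we obtain
$$\begin{aligned}V(q)^2\le\|(q-z)_+\|^2&\le(\|v-z\|+\sqrt S\delta)^2-\Delta^2\\&\le V^2-\gamma\|x-v\|^2-\Delta^2+2\sqrt S\delta V+S\delta^2\\&\le(1-1/\kappa)V^2+\kappa\delta V+\kappa\delta^2.\end{aligned}$$
Thus $V(q)\le\rho_0V+\kappa\delta$ for some $\rho_0\in(0,1)$. The convexity of $V$ and (C2) give the second assertion. □

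*Proof of Theorem 3.2(i).* Put $\rho_1:=(1+\rho)/2$. Choose $\tau\in(0,1/(4S)]$ so small that $c:=\log(1/\rho_1)-\tau S\log(1/\beta)>0$. Define
$$W_n:=V_n+\delta_n,\qquad H_n:=\sum_s\log\frac D{x_{n,s}}\ge0,\qquad\Phi_n:=\log W_n+\tau H_n.$$
Each term of $H_n$ increases by at most $\log(1/\beta)$ per step. We show that $\Phi_n\to-\infty$ along the quiet times. All times below are large.

If $s$ jumps at time $n$, then
$$x_{n,s}\le\delta_n^2/\gamma,\qquad x_{n+1,s}\ge\beta\delta_n\ge\beta\sqrt{\gamma x_{n,s}}.\tag{8}$$
For $n<n'\le n+S$ it follows that $v_{n',s}\ge\gamma\beta^S\delta_n\ge\delta_{n'}^2$, so $s$ does not jump at $n'$. Hence any $S+1$ consecutive times include a quiet one.

Let $m<m'$ be consecutive quiet times, so that $m'-m\le S+1$. Applying (G) a fixed number of times gives
$$g(\gamma t)\le\kappa(D/t)^{\tau/4}g(\beta^{-S}t)\qquad(0<t\le D).$$
For $m\le n<m'$ we have $v_{n,s}\ge\gamma x_{n,s}$, $v_{m,s}\le\beta^{-S}x_{n,s}$, and $\alpha_n\le\alpha_m$. Thus $k_{n,s}\le\kappa(D/x_{n,s})^{\tau/4}k_{m,s}$, and Lemma 3.3 yields
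$$\min\{1,k_{n,s}\}\le\kappa(D/x_{n,s})^{\tau/4}W_m\qquad(m\le n<m').\tag{9}$$

*Case 1: $m'>m+1$.* Let $t$ be the least $x_{n,s}$ over all jumps between $m$ and $m'$. By (2), (5), and (9), $W_{m'}\le\kappa t^{-\tau/4}W_m$. By (8), $H_{m'}\le H_m+\frac12\log t+\kappa$. Since $t\le\delta_m^2/\gamma$,
$$\Phi_{m'}\le\Phi_m+\tfrac\tau4\log t+\kappa\le\Phi_m-1.$$

*Case 2: $m'=m+1$ and $V_m\ge\kappa_1\delta_m$*, where $\kappa_1$ is a sufficiently large constant. Lemma 3.3 gives $W_{m'}\le\rho_1W_m$. Hence $\Phi_{m'}\le\Phi_m-c$.

*Case 3: $m'=m+1$ and $V_m<\kappa_1\delta_m$.* Lemma 3.3 gives $W_{m'}\le\kappa\delta_m$ and $\|k_m\|\le\kappa\delta_m$. The latter implies $g(x_{m,s})\le g(v_{m,s})\le\kappa g(\delta_m^2)$ for all $s$. By the last condition in (A1), $x_{m,s}\ge\delta_m^2/\kappa$. Therefore
$$\Phi_{m'}\le(1-2S\tau)\log\delta_m+\kappa\le\tfrac12\log\delta_m+\kappa.$$

In every case,
$$\Phi_{m'}\le\max\big\{\Phi_m-\min\{1,c\},\ \tfrac12\log\delta_m+\kappa\big\}.$$
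Since $\delta_m\to0$, we conclude that $\Phi_m\to-\infty$ along the quiet times. In particular, $W_m\le e^{\Phi_m}\to0$.

Because $D/x_{n,s}\le\beta^{-S}e^{H_m}$, the right side of (9) is at most $\kappa e^{\Phi_m}$. So $k_n\to0$ along all times, and then (2) and (5) give $V_n\to0$. Lemma 2.3 shows that $x_n\to x^\star$. □

*Proof of Theorem 3.2(ii).* Since (G) fails, there are $\theta>0$ and $t_j\downarrow0$ with $g(t_j/2)\ge t_j^{-\theta}g(t_j)$. Choose $b\in(0,1/4]$ with $b^{\theta/2}\le1/4$. If $y\ge0$, $y_1-y_2\ge1$, and $y_1\le2R-1$, then
$$T_R(y)=((y_1-y_2+1)/2,\,0).\tag{10}$$

We construct a cycle that starts from a point $(A,B)\in[9,20]\times[b,2b]$ and ends in the same rectangle with the coordinates exchanged. Let $t=t_j$ be small. Put
$$\alpha:=\frac{30}{g(bt)},\qquad N:=\Big\lfloor\frac{\log(t/B)}{\log b}\Big\rfloor,\qquad b':=(t/B)^{1/N}\in[b^2,b].$$
Use the step size $\alpha$ for $N+2$ steps. Take $\beta_n=b'$ in the first $N$ steps and $\beta_n=b$ in the last two. Since $t\le b^N$, we have $t^{\theta/2}\le4^{-N}$. For small $t$,
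$$\alpha g(t)\le30t^\theta\le4^{-N}/2.$$

Let $(1+d_i,B_i)$ be the point after $i$ steps. We claim that $d_i\ge8\cdot4^{-i}$ and $B_i=B(b')^i$ for $0\le i\le N$. If this holds for $i$, then $t\le B_i\le4^{-i}/2$, and so $y_2\le4^{-i}\le d_i/2$. Thus (10) applies, the second rate is multiplied by $\beta_n$, and
$$d_i/4\le d_{i+1}\le\tfrac58d_i+\alpha g(1).$$
This proves the claim and shows that $B_{N+1}=bt$.

As $t\to0$, we have $N\to\infty$ and $\alpha\to0$. For small $t$, the last step therefore has $y_1\in[1,2]$ and $y_2\in[30,31]$. By (10) with the coordinates exchanged, the cycle ends in $[b,2b]\times[9,20]$.

Start with a large $j$. Repeat the cycle with $t=t_j$ until its step sizes sum to at least $1$, and then pass to $t_{j+1}$. Conditions (C1)–(C3) hold and the sequence is bounded. Each rate is at least $9$ infinitely often and at most $1/2$ infinitely often. □

### 3.3. Proof of Theorem 3.3

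A strict convex combination of a point of $\Omega$ and a point of $\overline\Omega$ lies in $\Omega$. Hence $x_n\in X\cap\Omega$ for all $n$. By rescaling, we may assume that $\operatorname{diam}X\le1$.

By Lemma 2.2(i), there are $r\in(0,1]$ and $M>0$ such that the closed ball $B^\star$ of radius $r$ about $x^\star$ lies in $\Omega$ and
$$\langle F(x),x-x^\star\rangle\ge2r\|F(x)\|-M\qquad(x\in X\cap\Omega).\tag{11}$$
Put $k_n:=-\alpha_nF(x_n)$. For $z\in X$, convexity and the nonexpansivity of $P_X$ give
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+(1-\beta_n)\big(\|k_n\|^2-2\langle k_n,z-x_n\rangle\big).\tag{12}$$

The next lemma is the main step. Near the singularity, short steps make almost no progress, while each long step moves the iterate away from the boundary in a new direction. Only $S$ such directions are available. The dimension count is reminiscent of the strainer argument in metric geometry [4].

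**Lemma 3.4.** $\liminf_n\|F(x_n)\|<\infty$.

*Proof.* Suppose that $\|F(x_n)\|\to\infty$, and put $u_n:=k_n/\|k_n\|$. Let $\theta\in(0,r]$ be small, depending only on $S$, $\beta$, and $r$, and put $\varepsilon:=\theta^{S+1}$. For all large $n$,
$$\langle u_n,x^\star-x_n\rangle\ge r,\qquad\langle u_n,z-x_n\rangle\ge-\varepsilon\quad(z\in X).\tag{13}$$
The first inequality follows from (11). For the second, the points $z':=(1-\varepsilon/2)z+(\varepsilon/2)x^\star$ form a compact subset of $X\cap\Omega$. On this set, $\langle F(x_n),z'-x_n\rangle\le\langle F(z'),z'-x_n\rangle$ is bounded above. So $\langle u_n,z'-x_n\rangle\ge-\varepsilon/2$ for large $n$, and $\|z-z'\|\le\varepsilon/2$. From now on, all times are so large that (13) holds.

*Runs of short steps.* Let $\varepsilon\le\delta\le r$, and suppose that $\|k_n\|<\delta$ for $m\le n<m'$. Put $\Lambda:=\sum_{m\le n<m'}(1-\beta_n)\|k_n\|$ and $d:=\|x_{m'}-x_m\|$. Summing (12) with $z=x_m$ gives $d^2\le3\delta\Lambda$. Summing it with $z=x^\star$ gives
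$$r\Lambda\le\|x_m-x^\star\|^2-\|x_{m'}-x^\star\|^2\le2d.$$
Hence
$$d\le6\delta/r,\qquad\Lambda\le12\delta/r^2.\tag{14}$$
Since $\sum_n\|k_n\|=\infty$, there are infinitely many $n$ with $\|k_n\|\ge\delta$.

*One step.* Put $\ell_n:=\min\{1,\|k_n\|\}$ and $p_n:=P_X(x_n+k_n)$, so that $\|p_n-x_n\|\le\ell_n$. The point $p_n$ maximizes $\langle k_n,z-x_n\rangle-\frac12\|z-x_n\|^2$ over $z\in X$. Comparison with $z=x_n+r\ell_n(x^\star-x_n)$ gives
$$\langle k_n,p_n-x_n\rangle\ge r^2\ell_n\|k_n\|-r^2\ell_n^2/2\ge r^2\ell_n\|k_n\|/2.$$
Therefore $e_n:=(x_{n+1}-x_n)/\ell_n$ satisfies
$$\|e_n\|\le1,\qquad\langle u_n,e_n\rangle\ge\beta r^2/2.\tag{15}$$

*Counting directions.* Choose $n_1$ with $\|k_{n_1}\|\ge\theta$. For $1\le i\le S$, let $n_{i+1}$ be the first time after $n_i$ with $\|k_{n_{i+1}}\|\ge\theta^{i+1}$.

Fix $j\le S+1$ and put $\phi(z):=\varepsilon+\langle u_{n_j},z-x_{n_j}\rangle$. This affine function is nonnegative on $X$, so (3) implies $\phi(x_{n+1})\ge\beta\phi(x_n)$ for all $n$. Together with (14), this gives, for $i<j$,
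$$\phi(x_{n_i+1})\le\phi(x_{n_{i+1}})+6\theta^{i+1}/r,\qquad\phi(x_{n_i})\le\phi(x_{n_i+1})/\beta.$$
Starting from $\phi(x_{n_j})=\varepsilon\le\theta^j$, downward induction shows that $\phi(x_{n_i})$ and $\phi(x_{n_i+1})$ both lie in $[0,\kappa\theta^{i+1}]$. Here $\kappa$ depends only on $S$, $\beta$, and $r$. Since $\ell_{n_i}\ge\theta^i$,
$$|\langle u_{n_j},e_{n_i}\rangle|\le\kappa\theta\qquad(i<j).$$

Consider the $(S+1)\times(S+1)$ matrix with entries $\langle u_{n_j},e_{n_i}\rangle$. Its entries have modulus at most $1$. By (15) and the last estimate, its determinant is at least
$$(\beta r^2/2)^{S+1}-(S+1)!\,\kappa\theta,$$
which is positive for small $\theta$. But the matrix has rank at most $S$. This is a contradiction. □

It remains to show that the iterates do not keep returning to the singularity. We use the classical fact that the speed of a monotone flow is nonincreasing [3], and we include its short proof.

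*Proof of Theorem 3.3.* By (B2), each set $X_G:=\{x\in X\cap\Omega:\|F(x)\|\le G\}$ is compact. By Lemma 3.4, we can choose $G$ so that $x_n\in X_G$ infinitely often and $X\cap B^\star\subset X_G$. Fix $G'>\max\{G,(G+M)/(2r)\}$, and suppose that $x_n\notin X_{G'}$ infinitely often.

Let $n$ be large with $x_n\in X_{G'}$, so that $k_n$ is small. If $\|x_n-x^\star\|<r/2$, then $x_{n+1}\in B^\star$. Otherwise, Lemma 2.2(iii) gives
$$\|x_{n+1}-x^\star\|^2\le\|x_n-x^\star\|^2-\eta(1-\beta_n)\alpha_n.\tag{16}$$
A late iterate in $B^\star$ would therefore never leave $B^\star$, contrary to our supposition. So (16) holds for all large $n$ with $x_n\in X_{G'}$.

Take arbitrarily late times $m$ with $x_m\in X_G$, and let $m'$ be the first later time with $x_{m'}\notin X_{G'}$. Interpolate $x_m,\dots,x_{m'}$ linearly, giving step $n$ the duration $(1-\beta_n)\alpha_n$. The resulting curves are $G'$-Lipschitz. By (16), their durations are at most $1/\eta$.

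By the Arzelà–Ascoli theorem, a subsequence converges to a Lipschitz curve $\zeta\colon[0,\Theta]\to X_{G'}$ with
$$\|F(\zeta(0))\|\le G,\qquad\|F(\zeta(\Theta))\|=G'.$$
In particular, $\Theta>0$. Summing (12) and passing to the limit gives
$$\|\zeta(t_2)-z\|^2\le\|\zeta(t_1)-z\|^2-2\int_{t_1}^{t_2}\langle F(\zeta),\zeta-z\rangle\,dt\qquad(t_1\le t_2,\ z\in X).$$
Thus, wherever $\zeta$ is differentiable,
$$\langle\zeta'+F(\zeta),z-\zeta\rangle\ge0\qquad(z\in X).\tag{17}$$

By (17) and monotonicity, $\|\zeta(t+h)-\zeta(t)\|$ is nonincreasing in $t$. Taking $z=\zeta(0)$ in (17) and using monotonicity again gives $\langle\zeta',\zeta-\zeta(0)\rangle\le G\|\zeta-\zeta(0)\|$. So $\|\zeta(h)-\zeta(0)\|\le Gh$, and hence $\|\zeta'\|\le G$ almost everywhere.

Now (11) and (17) with $z=x^\star$ yield
$$2r\|F(\zeta)\|-M\le\langle F(\zeta),\zeta-x^\star\rangle\le\langle\zeta',x^\star-\zeta\rangle\le G$$
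almost everywhere. By continuity, $2rG'-M\le G$, which contradicts the choice of $G'$.

Therefore $(F(x_n))$ is bounded. Lemma 2.3 with $v_n=x_n$ and $T=P_X$ shows that $x_n\to x^\star$. □

## 4. Application to Utility-based Bandwidth Allocation Problems

For $g(t)=t^{-q}$, the ratio $g(t/2)/g(t)$ is the constant $2^q$. Thus (A1) and (G) hold, and Theorem 3.2 gives the following result.

**Corollary 4.1.** *Let $u'(t)=t^{-q}$ with $q>0$, assume (A2) and (C1)–(C3), and take $R=\max_lc_l$. Then Algorithm 3.1 converges to the optimal allocation on every network, for all weights, and from every positive initial point.*

This repair adds one comparison per source and iteration, and it needs no lower bound on the optimal rates. Although the singularity is at zero, the missing safeguard is an upper bound.

We close with three examples that delimit the theorems.

**Example 4.1 (Condition (C3) cannot be omitted from Theorem 3.2).** Let $u=\log$. Run the cycle in the proof of Theorem 3.2(ii) with $b=1/4$ and $t=1/j$, once for each large $j$. Use the step size $t^2$ in the first $N+1$ steps and $30bt$ in the last step. The estimates in that proof remain valid with $\theta=1$, and (C1) and (C2) hold. The sequence is bounded and does not converge. By contrast, Theorem 3.3 does not need (C3).

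**Example 4.2 (Nonexpansivity is not enough).** Let $S=1$, $u=\log$, and $Q=I$. Replace $T_R$ by $T(y):=(\min\{y,2-y\})_+$. This mapping is nonexpansive, has bounded range, and satisfies $\operatorname{Fix}(T)=[0,1]$, so $x^\star=1$. Take the parameters of Theorem 3.1 and $x_0\le\alpha_0/2$. Then $y_n\ge2$ for all $n$, and $x_n=2^{-n}x_0\to0$. Hence Theorems 3.2 and 3.3 do not extend to the general nonexpansive mappings considered in [6].

**Example 4.3 (The transient in Theorem 3.3 can be exponentially long).** Let $S\ge2$ sources with utility $\log$ and weight $1$ share one link of capacity $1$. Run (3) with $\beta_n=1/2$ from
$$x_0:=(2^{S-1},\dots,2,1)/(2^S-1).$$
Suppose that $\alpha_n(2^S-1)\ge4$. After the gradient step, the coordinate that was smallest exceeds every other by at least $1$. The projection then gives the whole capacity to that source, and $x_{n+1}$ is a cyclic shift of $x_n$. The sources take turns in this way until $\alpha_n<4/(2^S-1)$. For $S=30$ and $\alpha_n=10^{-2}/\sqrt{n+1}$, this lasts more than $7\times10^{12}$ iterations.

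## 5. Conclusion

We examined the fixed point optimization algorithm of [6] on the singular utilities for which it was designed. For the logarithmic utility, the algorithm can blow up from a set of feasible initial points of positive measure. Under (A1), (A2), and (C1)–(C3), condition (G) characterizes the utilities for which all bounded trajectories converge, so an upper bound on the rates restores convergence for the standard fairness criteria. With exact projections and a feasible start, averaging handles every singularity allowed in Problem 1.2.

We have not determined which networks and link orders keep the iterates bounded when $R=\infty$. Nor have we treated operational constraints that are not monotone, except through the exact projection.

## References

[1] Ya. I. Alber, A. N. Iusem, and M. V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, Mathematical Programming, 81 (1998), pp. 23–35.

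[2] H. H. Bauschke, J. Bolte, and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, Mathematics of Operations Research, 42 (2017), pp. 330–348.

[3] H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam, 1973.

[4] Yu. Burago, M. Gromov, and G. Perelman, A. D. Alexandrov spaces with curvature bounded below, Russian Mathematical Surveys, 47 (1992), pp. 1–58.

[5] F. Facchinei and J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems I, Springer, New York, 2003.

[6] H. Iiduka, Convex optimization over fixed point sets of quasi-nonexpansive and nonexpansive mappings in utility-based bandwidth allocation problems with operational constraints, Journal of Computational and Applied Mathematics, 282 (2015), pp. 225–236.

[7] F. P. Kelly, Charging and rate control for elastic traffic, European Transactions on Telecommunications, 8 (1997), pp. 33–37.

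[8] J. Mo and J. Walrand, Fair end-to-end window-based congestion control, IEEE/ACM Transactions on Networking, 8 (2000), pp. 556–567.

[9] T. Nan, Y. Gao, and C. Kroer, On the convergence of tâtonnement for linear Fisher markets, arXiv:2406.12526.

[10] S. M. Robinson, An application of error bounds for convex programming in a linear space, SIAM Journal on Control, 13 (1975), pp. 271–273.

[11] R. T. Rockafellar, Local boundedness of nonlinear, monotone operators, Michigan Mathematical Journal, 16 (1969), pp. 397–407.

[12] S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, SIAM Journal on Optimization, 27 (2017), pp. 2153–2181.

[13] K. Sato, Projected-gradient analysis for open-domain convex optimization under boundary blow-up: application to controllability scoring, arXiv:2607.23674, 2026.

[14] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 473–504.

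[15] I. Yamada and N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, Numerical Functional Analysis and Optimization, 25 (2004), pp. 619–655.
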